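# Full-Matrix AdaGrad with Finite Memory and Large Reshuffled Batches Is Variance Reduced under High-Rank Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can second-moment preconditioning improve on the convergence rate of shuffling SGD when the gradient noise does not vanish? We prove that it can. We study full-matrix AdaGrad with finite memory and $m$ freshly reshuffled mini-batches per epoch. Besides smoothness, we assume that the noise is spread over more directions than the memory can hold, and that every example carries a sufficiently small share of the variance. The second condition forces large batches. The method then has an $O(T^{-1/2})$ gradient-norm rate after $T$ epochs. Under the Polyak–Łojasiewicz inequality, with step halving, it reaches error $\epsilon$ with high probability in $O(\log(1/\epsilon)\log\log(1/\epsilon))$ epochs. Neither bound depends on the size of the noise. On the same two classes, shuffling SGD with any per-epoch step sizes in $[0,1/L]$ needs $\Omega(\epsilon^{-3})$ and $\Omega(\epsilon^{-1/2})$ epochs. For one epoch of memory and a constant step size, the requirement $d\ge m$ on the dimension is sharp.

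## 1 Introduction

Most large models are trained by solving
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{k=1}^n f_k(x),\tag{1}$$
with smooth and possibly non-convex components. The data are reshuffled before each epoch, and each mini-batch gradient is usually rescaled using second moments of earlier gradients. Theory explains the first habit: shuffling improves the gradient-norm rate of SGD from $T^{-1/4}$ to $T^{-1/3}$ [9, 10].

Huang et al. [1] proposed that the second habit gives a further gain. They state an $\tilde O(T^{-1/2})$ rate for SHAdaGrad, a variant of full-matrix AdaGrad. Their key assumption concerns the matrix $H\in\mathbb R^{d\times m}$ of the gradients of one epoch: $H^\top H$ must have condition number at most $c_\kappa$.

Their hypotheses, however, exclude convergence. Their variance lower bound $c_\sigma^2$ and their sampling rule ensure $\operatorname{tr}H^\top H\ge c_\sigma^2m^2/(16n)$. Hence
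$$\|H\mathbf 1/m\|^2\ \ge\ \frac{\operatorname{tr}H^\top H}{m^2c_\kappa}\ \ge\ \frac{c_\sigma^2}{16nc_\kappa}.$$
By their Lemma 4.1, the distance from $H\mathbf 1/m$ to the full gradient tends to zero. So the gradient stays away from zero, and their theorem implies that the hypotheses fail after finitely many epochs.

We show that their thesis becomes true after two changes: the rank condition is placed on the *noise*, and the memory is finite. Near a stationary point $H$ must be ill-conditioned, and this is the source of the speedup. The noise cancels over an epoch, which leaves the full gradient in a small singular direction of $H$. AdaGrad rescales that direction to unit length.

Our contributions are the following.

- For high-rank noise and large batches (Assumption 2), we prove an expected descent that is *linear* in the gradient norm and independent of the noise level. This gives the optimal $T^{-1/2}$ rate (Theorem 5.1). It also gives linear convergence, up to a $\log\log$ factor, under the Polyak–Łojasiewicz (PL) inequality (Theorem 5.3). We need no interpolation, growth condition or bound on the variance.
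- On the same classes, shuffling SGD with per-epoch step sizes in $[0,1/L]$ is polynomially slower in the first case and superpolynomially slower in the second. This holds even if the steps are chosen with hindsight (Theorem 6.1).
- With one epoch of memory, a constant step size and $d<m$, the worst-case average gradient norm is $\Omega(T^{-1/3})$ for almost every additive noise (Theorem 6.2). SHAdaGrad with fixed parameters has worst-case rate $\Omega(T^{-1/4})$ on our class (Proposition 6.3).

## 2 Related Work

**Adaptive gradient methods.** Full-matrix AdaGrad is due to Duchi et al. [3]. Agarwal et al. [4] introduced its sliding-window form GGT and analyzed a restarted form under independent sampling. We claim no new algorithm.

A follow-up [2] to [1] treats two AdaGrad variants under a consistency condition on the gradients. As we recall, one of them already truncates the history. Reshuffled AdaGrad has rate $\tilde O(T^{-1/4})$ under affine variance, and $\tilde O(T^{-1/2})$ under strong growth, where the noise vanishes at stationary points [5]. Shuffled Adam converges to a neighborhood [6], and shuffled Muon matches the $T^{-1/3}$ rate of SGD [7]. The separation between AdaGrad and SGD in [8] concerns the dependence on dimension.

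**Shuffling and variance reduction.** Under PL, shuffling SGD has error $\tilde O(T^{-2})$ [11], with lower bounds for constant steps in [12]. The survey [13] lists no lower bound specific to reshuffling in the non-convex case. Momentum reduces the order of the shuffling bias [14].

Gradient accumulation and explicit variance reduction [15] already attain the rates of gradient descent, and we do not improve on them. Our finding is that the unchanged AdaGrad update attains them implicitly. We know of no earlier result of this kind for non-vanishing noise.

**Borrowed ideas.** The aim of a descent that is linear in the gradient norm comes from [1]. Polar factors of gradient matrices appear in multi-task learning [16]. Our SGD lower bound exploits the shuffling bias described in [17]. The PL proof combines geometric step decay [18] with an exponential drift argument [19].

| Method (with shuffling) | Assumptions besides smoothness | Gradient norm |
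|---|---|---|
| SGD [9, 10], Muon [7] | bounded variance | $O(T^{-1/3})$ |
| AdaGrad [5] | affine variance | $\tilde O(T^{-1/4})$ |
| AdaGrad [5] | strong growth | $\tilde O(T^{-1/2})$ |
| SHAdaGrad [1] | hold for finitely many epochs only | $\tilde O(T^{-1/2})$ |
| Finite-memory AdaGrad (Theorem 5.1) | Assumption 2, small $\nu$ | $O(T^{-1/2})$ |
| SGD, per-epoch steps $\le 1/L$ (Theorem 6.1) | same class | $\Omega(T^{-1/3})$ |

*Table 1. Rates after $T$ epochs, with $n$ and $m$ fixed.*

## 3 Notation and Preliminaries

**Objective and noise.** Put
$$\xi_k(x)=\nabla f_k(x)-\nabla f(x),\qquad \Sigma(x)=\frac1n\sum_k\xi_k(x)\xi_k(x)^\top .$$
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product.

**Random shuffling.** Let $n=mb$ with $m\ge2$. Each epoch $t$ independently draws a uniform ordered partition $(B_1^t,\dots,B_m^t)$ of the examples into batches of size $b$. Step $i$ uses $g_i^t=\frac1b\sum_{k\in B_i^t}\nabla f_k(x_i^t)$, and $x_1^{t+1}=x_{m+1}^t$. We measure
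$$\mathcal R_T=\frac1{mT}\sum_{t\le T}\sum_{i\le m}\mathbb E\|\nabla f(x_i^t)\|.$$

**Optimization methods.** Fix an integer $q\ge1$ and put
$$w=qm,\qquad r=q(m-1),\qquad t_0=\max\{1,t-q+1\}.$$
The memory $H_{i,t}$ has columns $g_1^t,\dots,g_i^t$, together with any predetermined subset of the gradients of epochs $t_0,\dots,t-1$. *Finite-memory AdaGrad* (FM-AdaGrad) is the iteration
$$x_{i+1}^t=x_i^t-\eta\,(H_{i,t}H_{i,t}^\top+\delta I)^{-1/2}g_i^t,\tag{2}$$
with a pseudoinverse when $\delta=0$. It includes full-matrix AdaGrad restarted every $q$ epochs. It also includes undamped GGT, without attenuation or momentum, for any window length between $m$ and $(q-1)m+1$.

Write $|A|=(A^\top A)^{1/2}$, and let $U(A)=A|A|^+$ be the polar factor. For $\delta=0$ the direction in (2) is $U(H_{i,t})e$, where the basis vector $e$ selects the newest column.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz, $f^*=\inf f>-\infty$, and $f(x_1^1)-f^*\le\Delta$ for some $\Delta>0$.

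## 4 Core Idea: The Null Vector Created by Shuffling

Take $m=2$ and $q=1$, and freeze the iterate. The two batch gradients are $s+z$ and $s-z$, where $s=\nabla f(x)$. If $s$ and $z$ are nonzero and orthogonal, the second AdaGrad direction is
$$(2ss^\top+2zz^\top)^{-1/2}(s-z)=\frac1{\sqrt2}\Big(\frac s{\|s\|}-\frac z{\|z\|}\Big).$$
It contains the normalized full gradient, however large the noise $z$ is. Two questions remain.

1. Does the last step of an epoch always contain such a component?
2. Why do the other steps not cancel it?

To answer them, fix $x$ and draw $q$ independent partitions, the last of which is the current epoch. Let $Z\in\mathbb R^{d\times w}$ hold the batch averages of the $\xi_k(x)$. Let $Z_i$ consist of the columns in memory at step $i$, and put $A_i=s\mathbf 1^\top+Z_i$. Let $a_i$ be the indicator vector of the $i$ columns from the current epoch. These columns are exchangeable, so
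$$\mathbb E\,s^\top U(A_i)e=\tfrac1i\,\mathbb E\,s^\top U(A_i)a_i.\tag{3}$$

### 4.1 The Last Step Sees the Full Gradient

Shuffling gives $Z_ma_m=0$. This has the following consequence.

**Lemma 4.1.** $\ \frac1m s^\top U(A_m)a_m\ge \operatorname{dist}(s,\operatorname{range}Z)/\sqrt w$.

The range of $Z$ has dimension at most $r$. If the noise occupies more than $r$ directions, fresh partitions make this range a random proper subspace. The distance is then typically a constant fraction of $\|s\|$.

### 4.2 The Other Steps Do Little Harm

**Lemma 4.2.** Let $\Omega=I-2\operatorname{diag}(a_i)$. For every matrix $Z_i$,
$$s^\top U(s\mathbf 1^\top+Z_i)a_i+s^\top U(s\mathbf 1^\top+Z_i\Omega)a_i\ge0 .$$

So (3) is nonnegative for symmetric noise. Large batches make the noise approximately symmetric. Lemma C.3 proves this uniformly in the dimension and in the signal-to-noise ratio.

## 5 FM-AdaGrad Achieves an $O(T^{-1/2})$ Convergence Rate

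**Assumption 2 (spread noise).** There are $\theta\in(0,1)$ and $\nu>0$ such that, at every $x$,
$$\text{(a)}\ \ \sum_{j>r}\lambda_j(\Sigma)\ge\theta\operatorname{tr}\Sigma,\qquad\qquad\text{(b)}\ \ \max_k\|\xi_k\|^2\le\nu\sum_k\|\xi_k\|^2 .$$

The proofs use this only at the first iterate of each epoch. Both conditions are scale free, and (a) allows outlying eigenvalues. If $\Sigma\ne0$, then (b) forces $n\ge1/\nu$. Here are three examples.

- *Any smooth objective with additive noise.* Let $f_k=f+\langle\xi_k,\cdot\rangle$, where the $\xi_k$ are i.i.d. standard Gaussian vectors minus their sample mean, and $d>r$. Almost surely, the assumption holds for all large $n$ with $\theta=1/(2r+2)$ and any fixed $\nu$.
- *Noisy least squares.* Take Gaussian covariates with covariance $M\succ0$ in dimension $d>r$, and independent Gaussian label noise of variance $\sigma^2$. At parameter error $v$, the population noise covariance is $(\sigma^2+v^\top Mv)M+Mvv^\top M$. Its tail fraction in (a) is at least half that of $M$. The $\xi_k$ are linear in $(v,\sigma)$, so the law of large numbers gives the assumption at all $x$ simultaneously for large $n$.
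- *Any uniformly bounded noise, after a change of splitting.* Add to each $f_k$ a large multiple of the linear term from the first example. This leaves $f$ and $L$ unchanged. By continuity, the assumption then holds with $(\theta/2,2\nu)$.

**Theorem 5.1.** For all $m\ge2$, $q\ge1$ and $\theta\in(0,1)$ there are $\nu_0,c,C>0$, depending only on $(m,q,\theta)$, with the following property. Let Assumptions 1 and 2 hold with $\nu\le\nu_0$. Run FM-AdaGrad with any $\eta>0$ and $0\le\delta\le L^2\eta^2$. Then
$$\mathbb E\big[f(x_1^{t+1})-f(x_1^t)\,\big|\,\text{epochs before }t_0\big]\le-c\eta\|\nabla f(x_1^{t_0})\|+CL\eta^2,\tag{4}$$
and
$$\mathcal R_T\le\frac{\Delta}{c\eta T}+\frac{2CL\eta}{c}.\tag{5}$$
The constants $1/c$ and $C$ are explicit, and bounded by polynomials in $w$ and $1/\theta$.

**Corollary 5.2.** Under the same conditions, $\eta=\sqrt{\Delta/(2CLT)}$ gives $\mathcal R_T\le c^{-1}\sqrt{8CL\Delta/T}$. So $O(L\Delta\epsilon^{-2})$ epochs suffice for $\mathcal R_T\le\epsilon$, independently of $n$, $d$ and the size of the noise.

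The class contains all noiseless problems. By [20], the exponent is therefore optimal among dimension-free guarantees for first-order methods that query $m$ points per epoch.

**Theorem 5.3.** Under the assumptions of Theorem 5.1, suppose also that $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$. Put $\kappa=L/\mu$, fix an integer $J\ge1$ and $p\in(0,1)$, and set
$$\Lambda=\frac{2C\sqrt\kappa}{w^2}+\ln\frac{6J}p,\qquad T_0=\Big\lceil\frac{64w^2\Lambda\sqrt\kappa}{c^2}\Big\rceil,\qquad\eta_j=\frac{c\,2^{-j}}{4w^2\Lambda}\sqrt{\frac{2\Delta}L}.$$
For $j=1,\dots,J$, clear the memory and run $T_0$ epochs with step $\eta_j$ and $\delta\le L^2\eta_j^2$. With probability at least $1-p$, the last iterate satisfies $f-f^*\le4^{-J}\Delta$.

Error $\epsilon$ thus costs $O\big((\kappa+\sqrt\kappa\ln(6J/p))J\big)$ epochs, where $J=\lceil\log_4(\Delta/\epsilon)\rceil$. The noise at the minimizer may be arbitrarily large in every direction.

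## 6 Lower Bounds

Throughout this section $L=\Delta=1$.

**Theorem 6.1 (SGD).** Let $n\ge2r+2$. Consider $x_{i+1}^t=x_i^t-\gamma_tg_i^t$. There is $\mu=\mu(m,n)>0$ for which the following problems exist. Each satisfies Assumptions 1 and 2 with $\theta=1/2$ and $\nu=2/(n-1)$. The conclusions hold for all partitions and all $\gamma_t\in[0,1]$.

1. For each $\epsilon\in(0,\mu]$, a problem on which every iterate of the first $\lfloor\mu/(7m\epsilon^3)\rfloor$ epochs has $\|\nabla f\|\ge\epsilon$.
2. A problem with $\mu$-strongly convex $f$ on which $f(x_1^t)-f^*\ge\mu/(2(t+1)^2)$ for all $t$.

For large fixed $n$, Theorem 5.1 applies to the first family and Theorem 5.3 to the second problem.

**Theorem 6.2 (low dimension).** Let $q=1$, $\delta=0$ and $d<m$. For almost every $(\xi_k)$ with $\sum_k\xi_k=0$ there is $c'>0$ with the following property. For all $T$ and $\eta$ there is a convex $f$ such that $f_k=f+\langle\xi_k,\cdot\rangle$ satisfies Assumption 1 and FM-AdaGrad has $\mathcal R_T\ge c'T^{-1/3}$.

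Consider $q=1$ and the Gaussian additive noise of Section 5 with $n$ large. The worst-case rate with the best constant step is then $O(T^{-1/2})$ **if and only if $d\ge m$**. This is exactly when $H$ can have the full column rank required in [1].

**Proposition 6.3 (SHAdaGrad).** Let $n\ge2r+2$, and fix $\eta,\Gamma>0$. Consider the update of [1],
$$x\leftarrow x-\eta G^{-1/2}g,\qquad G=\sum\big(gg^\top+\|g\|^2I/\Gamma\big),$$
where the sum runs over all gradients so far. For every $T$ there is a problem, satisfying the assumptions listed in Theorem 6.1, on which all iterates of the first $T$ epochs have $\|\nabla f\|\ge c'T^{-1/4}$. Here $c'>0$ does not depend on $T$.

## 7 Conclusion

With high-rank noise and large reshuffled batches, finite-memory full-matrix AdaGrad converges at rates that do not depend on the noise level. This confirms the mechanism proposed in [1], under hypotheses that remain valid at stationary points.

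The result has limits. The threshold $\nu_0$ comes from a compactness argument and is not explicit. The polynomial constants are crude, and we report no experiments. We prove no upper bound for small batches, diagonal preconditioners or exponentially weighted memory.

## Appendix A. Notation for the Proofs

We keep the frozen model of Section 4. The $q$ epochs divide $Z$ into independent blocks of $m$ columns. The projection $\Pi=I_q\otimes(I_m-\mathbf 1\mathbf 1^\top/m)$ has rank $r$, and $Z=Z\Pi$. For $s\ne0$ put
$$u=\frac s{\|s\|},\qquad P=I-uu^\top,\qquad\varsigma=\min_{v=\Pi v,\ \|v\|=1}\|PZv\|,\qquad\chi=\frac{\|Z\|}{\varsigma},$$
with $\chi=\infty$ when $\varsigma=0$. Every $z\in\operatorname{range}Z$ satisfies $\|Pz\|\ge\|z\|/\chi$. So the sine of the angle between $u$ and this range is at least $1/\chi$, that is,
$$\operatorname{dist}(s,\operatorname{range}Z)\ge\|s\|/\chi.\tag{6}$$

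## Appendix B. Existing Lemmas

The polar factor satisfies $\|U(A)\|\le1$, $A^\top U(A)=|A|$ and $U(A^\top)=U(A)^\top$. For orthogonal $O$ we have $U(AO)=U(A)O$. Moreover, $U(A)$ maximizes $\langle A,Y\rangle$ over $\|Y\|\le1$. Hence
$$\langle A-A',U(A)-U(A')\rangle\ge0.\tag{7}$$

**Lemma B.1** (see [21, 22]). Let $D=U(A)-U(A')$.

1. Both $\|A^\top D\|_F$ and $\|DA^\top\|_F$ are at most $3\|A-A'\|_F$.
2. If $A$ has full column or row rank, then $\|D\|_F\le2\|A-A'\|_F/\sigma_{\min}(A)$.

*Proof.* The Araki–Yamagami inequality [21] states that $\||A|-|A'|\|_F\le\sqrt2\|A-A'\|_F$. Apply it to $A^\top D=|A|-|A'|+(A'-A)^\top U(A')$. Transposition gives the other bound in part 1.

For part 2 we may assume full column rank. Since $\langle A',D\rangle\le0$,
$$\sigma_{\min}(A)\|D\|_F^2\le\operatorname{tr}(|A|D^\top D)\le2\operatorname{tr}|A|-2\langle A,U(A')\rangle=2\langle A,D\rangle\le2\langle A-A',D\rangle .$$
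Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2** (spectral gap of random transpositions [23]). For a uniform permutation $\pi$ of $n$ elements and any real function $F$,
$$\operatorname{Var}F(\pi)\le\frac1{2n}\sum_{k<l}\mathbb E\big(F(\pi\circ(k\,l))-F(\pi)\big)^2 .$$

**Lemma B.3** (combinatorial central limit theorem [24]). Let $(h_{kl})$ be an $n\times n$ array with zero row and column sums. Suppose $X=\sum_kh_{k\pi(k)}$ has variance $\tau^2=\frac1{n-1}\sum h_{kl}^2>0$. Then the Kolmogorov distance between $X/\tau$ and $N(0,1)$ is at most
$$\frac{C_0\sum|h_{kl}|^3}{n\tau^3}\le \frac{C_0\max|h_{kl}|}{\tau},$$
where $C_0$ is an absolute constant.

## Appendix C. Important Lemmas

**Proof of Lemma 4.1.** Since $A_ma_m=ms$, the left side equals $a_m^\top|A_m|a_m/m^2\ge0$. Suppose $\rho=\operatorname{dist}(s,\operatorname{range}Z)>0$. Choose a unit vector $v\perp\operatorname{range}Z$ with $\langle v,s\rangle=\rho$. Then $A_m^\top v=\rho\mathbf 1$, so $A_m^\top A_m\succeq\rho^2\mathbf 1\mathbf 1^\top$. The square root is operator monotone, and $A_m$ has at most $w$ columns. Therefore $|A_m|\succeq\rho\mathbf 1\mathbf 1^\top/\sqrt w$. Finally use $\mathbf 1^\top a_m=m$. ∎

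**Proof of Lemma 4.2.** We have $(s\mathbf 1^\top+Z_i\Omega)\Omega=A_i-2sa_i^\top$ and $\Omega a_i=-a_i$. So the sum equals $\langle sa_i^\top,U(A_i)-U(A_i-2sa_i^\top)\rangle$, which is nonnegative by (7). ∎

In the next three lemmas $\Sigma\ne0$. Scaling $s$ and all $\xi_k$ by one positive number changes neither $\chi$ nor $U(A_i)$. We normalize so that $\bar\Sigma=\frac m{n-1}\Sigma$ has trace one. The covariance formula for sampling without replacement then gives, for the columns of $Z$,
$$\mathbb E z_jz_l^\top=\Pi_{jl}\bar\Sigma,\qquad\text{and so}\qquad\mathbb E\|Z\|_F^2=r.\tag{8}$$

**Lemma C.1.** Let $Q$ be an orthogonal projection and $M=Q\bar\Sigma Q$. Then
$$\mathbb E\|Z^\top QZ-(\operatorname{tr}M)\Pi\|_F^2\le4w^2\operatorname{tr}M^2 .$$

*Proof.* By (8), the matrix inside the norm has mean zero, and each block $Y$ of $QZ$ has $\mathbb EYY^\top=(m-1)M$. By independence, each off-diagonal block of $Z^\top QZ$ contributes $(m-1)^2\operatorname{tr}M^2$.

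For a diagonal block, exchange examples $k$ and $l$, which lie in batches $j$ and $j'$. Put $v_{kl}=Q(\xi_l-\xi_k)$. The block becomes $Y'=Y+D$, with $D=v_{kl}(e_j-e_{j'})^\top/b$. Thus $Y'^\top Y'-Y^\top Y=Y'^\top D+D^\top Y$. As $Y'$ and $Y$ have the same law,
$$\mathbb E\|Y'^\top Y'-Y^\top Y\|_F^2\le\frac8{b^2}\mathbb E\|Y^\top v_{kl}\|^2=\frac{8(m-1)}{b^2}v_{kl}^\top Mv_{kl}.$$
Also $\sum_{k<l}v_{kl}v_{kl}^\top=n^2Q\Sigma Q=n^2(n-1)M/m$. Lemma B.2, applied to each entry, bounds the contribution of this block by $4m(m-1)\operatorname{tr}M^2$. Sum over the $q^2$ blocks. ∎

**Lemma C.2.** Take a sequence of noise configurations satisfying Assumption 2(b) with $\nu\to0$. Here $m,q$ are fixed and $n,d$ may vary. Let $V$ be deterministic matrices with a fixed number of rows and bounded norm, such that $V\bar\Sigma V^\top\to M$. Then $VZ$ converges in law to a centered Gaussian matrix whose columns have covariances $\Pi_{jl}M$.

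*Proof.* By the Cramér–Wold device and independence, it suffices to treat $\sum_{j\le m}\langle v_j,z_j\rangle$ for one block and bounded vectors $v_j$. We may subtract the mean of the $v_j$, because $\sum_jz_j=0$.

This sum has the form in Lemma B.3, with $h_{kl}=\langle v_{j(l)},\xi_k\rangle/b$, where position $l$ belongs to batch $j(l)$. Since $\sum_k\|\xi_k\|^2=n(n-1)/m$, we have $|h_{kl}|\le\sqrt{\nu m}\max_j\|v_j\|\to0$. The variance converges by (8). If its limit is positive, apply Lemma B.3. Otherwise the sum tends to zero in probability. ∎

**Lemma C.3.** For $p\in(0,1)$ put $K(p)=33w^3/(p^2\sqrt\theta)$. There is $\nu(p)>0$, depending only on $p,m,q,\theta$, such that Assumption 2 with $\nu\le\nu(p)$ implies the following for every $s\ne0$.

1. $\Pr(\chi>K(p))\le p$.
2. $\mathbb E\,u^\top U(A_i)a_i\ge-p$ for every $i<m$ and every admissible memory.

*Proof of part 1.* Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $P\bar\Sigma P$ on $u^\perp$, with orthonormal eigenvectors $v_j$. Interlacing and Assumption 2(a) give $\rho:=\sum_{j\ge r}\ell_j\ge\theta$. We show that, for small $\nu$,
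$$\Pr\big(\varsigma<\varsigma_0(p)\big)\le p/2,\qquad\varsigma_0(p):=\tfrac1{23}\sqrt{\theta p^3/w^5}.\tag{9}$$
Put $\ell_*=p\theta/(32w^2)$.

*Case $\ell_r\le\ell_*$.* Let $Q$ project onto the span of the $v_j$ with $j\ge r$. Then $\operatorname{tr}M=\rho$ and $\operatorname{tr}M^2\le\ell_*\rho$. By Lemma C.1, $\|Z^\top QZ-\rho\Pi\|_F\le\rho/2$ except with probability at most $16w^2\ell_*/\rho\le p/2$. When this bound holds, $\varsigma^2\ge\theta/2$.

*Case $\ell_r>\ell_*$.* Let $V$ have rows $v_j^\top/\sqrt{\ell_j}$ for $j\le r$. Let the columns of $O$ be an orthonormal basis of $\operatorname{range}\Pi$. The $r\times r$ matrix $X=VZO$ satisfies $\varsigma\ge\sqrt{\ell_*}\,\sigma_{\min}(X)$. By Lemma C.2, $X$ tends to a standard Gaussian matrix along every sequence in this case with $\nu\to0$.

In a square Gaussian matrix, the distance from a column to the span of the others has law $|N(0,1)|$. The least singular value is at least the smallest such distance divided by $\sqrt r$. So the closed event $\{\sigma_{\min}\le p/(4w^{3/2})\}$ has Gaussian probability at most $p/4$. By the portmanteau theorem, its probability for $X$ is at most $p/2$ once $\nu$ is small, uniformly over configurations. This proves (9).

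By (8) and Markov's inequality, $\|Z\|^2\le2w/p$ except with probability at most $p/2$. Part 1 follows.

*Proof of part 2.* Suppose the claim fails along a sequence with $\nu\to0$. There are finitely many choices of $i$ and of the set $S$ of columns in memory, so we may fix both.

**Step 1: reduction to a fixed dimension.** Put $y=Z^\top u$ and $N=Z^\top PZ=\Pi N\Pi$. For $\alpha>0$ define
$$\hat A=\begin{pmatrix}\alpha\mathbf 1^\top+y^\top\\N^{1/2}\end{pmatrix}_{\text{columns in }S},\qquad F_\alpha(y,N)=e_1^\top U(\hat A)a_i .$$
For $\alpha=\|s\|$ we have $\hat A^\top\hat A=A_i^\top A_i$ and $\hat A^\top e_1=A_i^\top u$. Hence
$$u^\top U(A_i)a_i=(A_i^\top u)^\top|A_i|^+a_i=F_\alpha(y,N).$$
Also $|F_\alpha|\le\sqrt m$. Let $\Omega$ now be the $w\times w$ matrix that negates the current block. Lemma 4.2 gives
$$F_\alpha(y,N)+F_\alpha(\Omega y,\Omega N\Omega)\ge0.\tag{10}$$

**Step 2: continuity, uniformly in $\alpha$.** Suppose $N\succeq\varsigma^2\Pi$ with $\varsigma>0$. Extend $a_i$ by zeros to $\tilde a\in\mathbb R^w$, and then set the last entry of the current block to $-i$. That entry lies outside $S$, because $i<m$. We have $\tilde a=\Pi\tilde a$ and $\|\tilde a\|\le m$.

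The vector $v=(0,(N^{1/2})^+\tilde a)$ satisfies $\hat A^\top v=a_i$ and $\|v\|\le m/\varsigma$. By Lemma B.1(1), for all $y'$ and all $N'\succeq0$,
$$\sup_\alpha|F_\alpha(y,N)-F_\alpha(y',N')|\le\frac{3m}\varsigma\big(\|y-y'\|+\|N^{1/2}-N'^{1/2}\|_F\big).\tag{11}$$

**Step 3: the limit law is symmetric.** By (8) the pairs $(y,N)$ are tight. Pass to a subsequence converging in law to $(y_\infty,N_\infty)$. Since (9) eventually holds for every $p$, the limit has $\varsigma_\infty>0$ almost surely.

Fix $k$. Let $Y$ have rows $v_j^\top Z$ for $j\le k$, padded with zero rows if necessary. Put $N_k=Y^\top Y+(\sum_{j>k}\ell_j)\Pi$. As $\sum_{j>k}\ell_j^2\le1/k$, Lemma C.1 gives $\mathbb E\|N-N_k\|_F\le2w/\sqrt k$.

Along a further subsequence, $\sum_{j>k}\ell_j$ and the covariances of $(y,Y)$ converge. By Lemma C.2, the limit of $(y,Y)$ is centered Gaussian with independent blocks. Its law is unchanged when the current block is negated, and $\Omega\Pi\Omega=\Pi$. So every bounded 1-Lipschitz function $\varphi$ satisfies
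$$|\mathbb E\varphi(y_\infty,N_\infty)-\mathbb E\varphi(\Omega y_\infty,\Omega N_\infty\Omega)|\le4w/\sqrt k .$$
Letting $k\to\infty$ shows that the two laws coincide. By (10), $\mathbb EF_\alpha(y_\infty,N_\infty)\ge0$ for all $\alpha$.

**Step 4: passage to the limit.** By Skorokhod's representation we may assume that $(y,N)$ converges almost surely. Then (11) and bounded convergence give
$$\sup_\alpha|\mathbb EF_\alpha(y,N)-\mathbb EF_\alpha(y_\infty,N_\infty)|\to0 .$$
This contradicts $\mathbb EF_{\|s\|}(y,N)<-p$. ∎

We now drop the normalization and compare the frozen model with the algorithm. Fix an epoch $t$, freeze at $x=x_1^{t_0}$, and build $Z$ from the partitions of epochs $t_0,\dots,t$. If there are fewer than $q$ of these, prepend independent partitions that are never in memory. Write $x_{i+1}^t=x_i^t-\eta d_i$.

**Lemma C.4.** Let $\delta\le L^2\eta^2$. Then $\|d_i\|\le1$. For $s\ne0$, put $E_i=|s^\top(d_i-U(A_i)e)|$ and $\mathcal D=L\eta w^{3/2}$. Then
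$$E_i\le\min\{2\|s\|,\ (3+2\sqrt m\,\chi)\mathcal D\}.$$
If $i=m$ or $Z=0$, then $E_i\le3\mathcal D$.

*Proof.* Let $\tilde H$ be $H_{i,t}$ with $\sqrt\delta I$ stacked below it. The top $d$ entries of $U(\tilde H)e$ form $d_i$, so $\|d_i\|\le1$. Every stored gradient was therefore evaluated within distance $(w-1)\eta$ of $x$. After padding $A_i$ and $s$ with zeros,
$$\|\tilde H-A_i\|_F^2\le w\big((w-1)^2L^2\eta^2+\delta\big)\le\mathcal D^2 .$$

The bound $E_i\le2\|s\|$ is immediate. If the memory contains a whole epoch, or if $Z=0$, then $s=A_iv$ for some $\|v\|\le1$. Lemma B.1(1) then gives $E_i\le3\mathcal D$.

Otherwise, assume $\chi<\infty$. A vector $v$ supported on the memory has at most $m-1$ nonzero entries per block, so $\|\Pi v\|^2\ge\|v\|^2/m$. Hence
$$\|A_iv\|\ge\|PZ\Pi v\|\ge\varsigma\|v\|/\sqrt m .$$
Write $s=A_ie-Z_ie$. Apply part 1 of Lemma B.1 to the first term and part 2 to the second. ∎

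## Appendix D. Convergence Rates of FM-AdaGrad

**Proof of Theorem 5.1.** Set
$$c=\frac1{8\sqrt w\,K(1/2)},\qquad p=\frac cm,\qquad C=6K(p)w^3,\qquad\nu_0=\min\{\nu(1/2),\nu(p)\}.$$
Condition on the epochs before $t_0$. Then $x=x_1^{t_0}$ and $s$ are fixed, and $Z$ has the law described in Section 4.

Suppose first that $s\ne0$ and $\Sigma(x)\ne0$. By (3), Lemma 4.1, (6) and Lemma C.3(1),
$$\mathbb E\,s^\top U(A_m)e\ge\frac{\|s\|}{\sqrt w}\,\mathbb E\frac1\chi\ge4c\|s\| .$$
By (3) and Lemma C.3(2), each earlier frozen step contributes at least $-p\|s\|$. Splitting on the event $\{\chi\le K(p)\}$, Lemma C.4 gives
$$\mathbb EE_i\le2p\|s\|+(3+2\sqrt mK(p))\mathcal D .$$
Since $4c-3mp=c$, summing over the epoch yields
$$\mathbb E\sum_{i=1}^m\langle s,d_i\rangle\ge c\|s\|-5K(p)w^3L\eta.\tag{12}$$
If $\Sigma(x)=0$, then $s^\top U(A_i)e\ge\|s\|/\sqrt w$ and $E_i\le3\mathcal D$, so (12) holds again. It is trivial when $s=0$.

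On the segment from $x_1^t$ to $x_1^{t+1}$, the gradient of $f$ is within $Lw\eta$ of $s$. Hence
$$\Big|f(x_1^{t+1})-f(x_1^t)+\eta\sum_i\langle s,d_i\rangle\Big|\le Lwm\eta^2.\tag{13}$$
Together, (12) and (13) give (4). To obtain (5), take expectations, sum over $t$, and use $\|\nabla f(x_i^t)\|\le\|s\|+Lw\eta$ with $w\le C/c$. Corollary 5.2 follows by substitution. ∎

**Proof of Theorem 5.3.** Let $W(x)=\sqrt{2(f(x)-f^*)/L}$. Smoothness gives $\|\nabla f\|^2\le2L(f-f^*)$, so $W$ is 1-Lipschitz. The PL inequality reads $\|\nabla f\|\ge\sqrt{\mu L}\,W$.

Consider one stage with step $\eta$, and number its epochs from 1. Put $W_t=W(x_1^t)$ and
$$\beta=\frac c{4w^2\eta},\qquad\Phi_t=\cosh\beta W_t,\qquad W_*=\frac{8C\eta\sqrt\kappa}c,\qquad\rho=\frac{c^2}{16w^2\sqrt\kappa}.$$
The derivative of $\cosh\beta W$ with respect to the value of $f$ is $\psi(W)=\beta\sinh(\beta W)/(LW)$, extended continuously to $W=0$. It satisfies $0\le(\ln\psi)'\le\beta$.

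By the mean value theorem,
$$\Phi_{t+1}-\Phi_t=\psi(\tilde W)\big(f(x_1^{t+1})-f(x_1^t)\big),\qquad|\tilde W-W_{t_0}|\le w\eta .$$
Hence $|\psi(\tilde W)/\psi(W_{t_0})-1|\le c/(2w)$. By (13), the change in $f$ is at most $m\eta(\|s\|+Lw\eta)$ in absolute value. Write $W=W_{t_0}$ and condition on the epochs before $t_0$. Then (4) gives
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\psi(W)\Big(-\frac c2\eta\|s\|+2CL\eta^2\Big)\le\rho\,\frac{\sinh\beta W}W\,(W_*-2W).$$
Since $\sinh(\beta W)/W$ is increasing, $(W_*-W)\sinh(\beta W)/W\le\sinh\beta W_*$. The right side is therefore at most
$$\rho(\sinh\beta W_*-\sinh\beta W)\le\rho(e^{\beta W_*}-\Phi_{t_0}).$$
Also $\Phi_{t_0}\ge e^{-\beta w\eta}\Phi_t\ge\Phi_t/2$. Given the start of the stage, it follows that $\mathbb E\Phi_{t+1}\le(1-\rho/2)\mathbb E\Phi_t+\rho e^{\beta W_*}$. Thus
$$\mathbb E\Phi_{T_0+1}\le e^{\beta W_1-\rho T_0/2}+2e^{\beta W_*}.$$

In stage $j$ put $R=2^{-j}\sqrt{2\Delta/L}$. The parameters were chosen so that
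$$\beta R=\Lambda=\beta W_*+\ln(6J/p),\qquad\rho T_0/2\ge2\Lambda .$$
If the stage starts with $W_1\le2R$, then $\mathbb E\Phi_{T_0+1}\le3e^{\beta W_*}$. Markov's inequality gives
$$\Pr(W_{T_0+1}>R)\le6e^{\beta W_*-\beta R}=p/J .$$
The first stage does start with $W_1\le2R$. A union bound over the $J$ stages completes the proof. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 6.1.** Put $a=1/(8m)$ and $\mu=a^2/(864n^2)$. On $(x,y)\in\mathbb R\times\mathbb R^n$ define
$$f_k(x,y)=h(x)+\zeta_k\int_0^x\phi+\tfrac12\|y\|^2+y_k-\frac1n\sum_ly_l,\qquad\phi(x)=\frac a{2+\sin x}.$$
Here $\zeta_1=1-1/n$, $\zeta_k=-1/n$ for $k>1$, and $h'$ is $\mu$-Lipschitz with $h(0)=0$. Each $f_k$ is 1-smooth, and $f=h(x)+\|y\|^2/2$. We start at $y=0$.

The noise is $\xi_k=(\zeta_k\phi(x),\,e_k-\mathbf 1/n)$, so $\|\xi_k\|^2\le2$. The matrix $n\Sigma$ has trace in $[n-1,n]$. By interlacing, at least $n-1$ of its eigenvalues are at least 1. So Assumption 2 holds with $\theta=1/2$ and $\nu=2/(n-1)$.

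The coordinate $x$ evolves independently of $y$. Denote its values during one epoch by $x_1,\dots,x_{m+1}$, and the step size by $\gamma$.

*Claim.* Suppose $|x_1-2\pi l|\le3/4$ for an integer $l$, and $|h'|\le\mu$ on $I=2\pi l+[-1,1]$. Then
$$x_{m+1}\ge x_1-(m/\mu)\,h'(x_1)^2.\tag{14}$$

To prove this, let $\bar\zeta_j$ be the batch averages of $\zeta$. They sum to zero and satisfy $1/n\le|\bar\zeta_j|\le1$. Write $x_{j+1}=x_j-\gamma v_j$, with $v_j=h'(x_j)+\bar\zeta_j\phi(x_j)$. On $I$ we have $a/(6n)\le|v_j|\le2a$. So the epoch moves by at most $\gamma/4$ and stays in $I$.

Let $\Theta(x)=(2x-\cos x)/a$. Then $\Theta'=1/\phi\in[1/a,3/a]$, and $\Theta''\ge1/(2a)$ on $I$. Taylor's formula gives
$$\Theta(x_{j+1})-\Theta(x_j)\ge-\gamma\bar\zeta_j-\frac{3\gamma}a\big(|h'(x_1)|+\mu\gamma\big)+\frac{6\mu\gamma^2}a .$$
Summing over $j$ cancels the first term:
$$\Theta(x_{m+1})-\Theta(x_1)\ge\frac{3m}a\big(\mu\gamma^2-\gamma|h'(x_1)|\big)\ge-\frac{3m}{4a\mu}h'(x_1)^2 .$$
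Since $\Theta'\ge1/a$, the claim follows.

*Part 1.* Let $h'(x)$ be $\mu x$ clipped to $[-\epsilon,\epsilon]$, and start at $x=1/\epsilon$. The initial gap is at most 1, and $\|\nabla f\|\ge\epsilon$ while $x\ge1$.

Before any iterate has $x<1$, the epoch starts must cross at least $1/(7\epsilon)$ disjoint intervals $2\pi l+[-3/4,3/4]$ with $l\ge1$. An epoch moves by at most $1/4$. So each crossing covers a distance of at least 1 through epochs that start inside the interval. By (14), this takes at least $\mu/(m\epsilon^2)$ epochs per interval.

*Part 2.* Let $h(x)=\mu x^2/2$ and start at $x=1/2$. For $x>0$, one step lowers $\min\{x,1\}$ by at most $2a$. An epoch that starts above $3/4$ therefore ends above $1/2$.

By (14), an epoch that starts at $x\in(0,3/4]$ ends at or above $x-x^2/4$. This map is increasing on that interval, and it sends $1/(t+1)$ to at least $1/(t+2)$. By induction, epoch $t$ starts at $x\ge1/(t+1)$. ∎

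**Proof of Theorem 6.2.** For each partition, $(z_1,\dots,z_{m-1})$ is a surjective linear function of the zero-sum family $(\xi_k)$. Since $d\le m-1$, for almost every family each $Z_i$ has full rank $\min\{i,d\}$ for every partition. Let $\sigma_0>0$ be the least singular value among these finitely many matrices.

*Case $\eta\ge T^{-1/3}$.* Take $f=\|x\|^2/2$ and any start in the unit ball. If $g_1^t\ne0$, the first step of epoch $t$ has length $\eta$, so $\|x_1^t\|+\|x_2^t\|\ge\eta$. If $g_1^t=0$, then $\|x_1^t\|=\|z_1\|\ge\sigma_0$. Hence $\mathcal R_T\ge\min\{\eta,\sigma_0\}/m$.

*Case $\eta<T^{-1/3}$.* Put $D(s)=\sum_iU(s\mathbf 1^\top+Z_i)e$. Lemma B.1(2) gives $\|D(s)-D(0)\|\le M\|s\|$, with $M=2m^{3/2}/\sigma_0$. Choose a unit vector $u$ with $\langle u,\mathbb ED(0)\rangle\le0$.

Let $\epsilon=c_0T^{-1/3}$ and $f(x)=h(\langle u,x\rangle)$, where $h'$ is the identity clipped to $[-\epsilon,\epsilon]$. Start at $u/\epsilon$. While $\langle u,x\rangle\ge\epsilon$, the run agrees with the run on the linear function $\epsilon\langle u,x\rangle$.

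In that linear run, the decreases of $\langle u,x\rangle$ over the epochs are i.i.d. Each has absolute value at most $m\eta$ and mean at most $M\eta\epsilon$. By Kolmogorov's maximal inequality, with probability at least $3/4$ all iterates of the first $T$ epochs satisfy
$$\langle u,x\rangle\ge\frac1\epsilon-M\eta\epsilon T-3m\eta\sqrt T\ge\Big(\frac1{c_0}-Mc_0-3m\Big)T^{1/3}.$$
This exceeds $\epsilon$ when $c_0$ is small. Hence $\mathcal R_T\ge3\epsilon/4$. ∎

**Proof of Proposition 6.3.** Take $f_k(x,y)=h(x)+y_k-\frac1n\sum_ly_l$, with $h$ as in the preceding proof and $\epsilon\le1$. Start at $x=1/\epsilon$. Assumption 2 is checked as in Theorem 6.1.

While $x\ge\epsilon$, every batch gradient has squared norm in $[(m-1)/n,\,2]$, and the gradients of an epoch sum to $(m\epsilon,0)$. In epoch $t$, the matrix $G$ therefore has least eigenvalue $\Omega(t)$ and changes by $O(1)$.

For $G,G'\succeq\lambda I$ we have $\|G^{-1/2}-G'^{-1/2}\|\le\frac12\lambda^{-3/2}\|G-G'\|$. So the net displacement of epoch $t$ is $O(\epsilon t^{-1/2}+t^{-3/2})$, and each single step has length at most $\eta$. All iterates up to epoch $T$ thus lie within $O(\epsilon\sqrt T+1)$ of the start. For $\epsilon=c'T^{-1/4}$ with $c'$ small, this is less than $1/\epsilon-\epsilon$. The gradient norm then equals $\epsilon$ throughout. ∎
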